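\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Storage and Cross-Cluster Bandwidth Tradeoff for Linear Helper-Independent Exact Repair with Clusters and at Most One Separate Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed storage system with clusters and separate nodes, any $k$ of the $n$ nodes recover the file. A failed node is rebuilt, without relays, from the rest of its cluster and from arbitrary outside helpers, $d$ nodes in all. This paper studies exact repair when intra-cluster helpers may send everything they store and all other helpers send a common amount. For clusters of any common size $R$, at most one separate node and all admissible $k\le d$, we determine the whole tradeoff between storage and cross-cluster bandwidth for linear codes whose repair messages do not depend on the helper set. Explicit codes attain it over every field that has more than $n$ elements and an element of order $R$. The restriction on the messages is unnecessary at every corner point, and along the whole curve under a congruence condition that includes $d=n-1$. For $d=k$ the formula holds for nonlinear codes and any number of separate nodes. For $d>k$ some limit on the separate nodes is needed: with five of them, a linear code can exceed the formula.
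\end{abstract}

\section{Introduction}
A distributed storage system (DSS) spreads a coded file over $n$ nodes so that any $k$ of them recover it and a lost node can be rebuilt from $d$ helpers. Dimakis et al.~\cite{Dimakis} found the tradeoff between storage and repair bandwidth for functional repair, where the rebuilt node may hold new data. Exact repair restores the lost data itself, and has a worse tradeoff in general~\cite{Shah,Tian433}. For homogeneous DSSs, the best known exact-repair codes are the cascade codes~\cite{Cascade} and the moulin codes~\cite{Moulin}, which have the same parameters. Tian recently proved them optimal among linear codes~\cite{TianLinear}. They are optimal among all codes when $d=k$~\cite{TianDK} or $k=4$~\cite{Mohajer}.

Data centers group their nodes into clusters, and the links between clusters are the scarce resource. Sohn et al.~\cite{Sohn} found the functional-repair capacity of cluster DSSs for $d=n-1$. Wang, Wang and Luo~\cite{WWL} allowed a general number of cross-cluster helpers and introduced separate nodes, which belong to no cluster. The capacity with one separate node was completed in~\cite{WWLS}. Much less has been published on exact repair in this model. Codes for the two extreme points with $d=n-1$ are given in~\cite{SohnCodes}, while~\cite{WWL} treats one failure in a six-node example and asks for codes with general parameters. The models of~\cite{Prakash,Hou} are different, because there a relay combines the data of a helper cluster before sending it.

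This paper determines the exact-repair tradeoff between storage and cross-cluster bandwidth, under the restrictions stated below. Each node stores $\alpha$ symbols. Intra-cluster helpers may send all of them, and every other helper sends $\beta$. Suppose that there are clusters of size $R$ and $S\le1$ separate nodes, and put $q=S+\lfloor(k-S)/R\rfloor$. For linear codes whose repair messages do not depend on the helper set, the optimal triples of storage, bandwidth and file size are obtained by space sharing among
\begin{equation}\label{eq:intro}
\alpha=\sum_{j=0}^{\mu}\binom qj(d-k)^{\mu-j},\qquad
\beta=\sum_{j=1}^{\mu}\binom{q-1}{j-1}(d-k)^{\mu-j},\qquad
\M=k\alpha-\binom q{\mu+1},
\end{equation}
for $0\le\mu\le q$. Each of these corner points is optimal among all linear codes, and so is the whole curve when, for example, $d=n-1$. For $d=k$ the result extends to nonlinear codes and every $S$. Theorem~\ref{thm:main} gives the precise statement. The case $R=1$ is the theorem of~\cite{TianLinear}.

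The converse builds on the Vandermonde ranks and the two rank inequalities of~\cite{TianLinear}. That proof averages over all permutations of the nodes, which is impossible when one node is separate. We introduce ranks with a second index for the separate node and extend both inequalities to them. We then combine the inequalities with weights for which submodularity gives every error term the right sign. The construction attaches the algebra behind moulin codes to the coefficients that are set to zero in a Tamo--Barg code~\cite{TamoBarg}. A similar use of these coefficients appears in the minimum-bandwidth codes of~\cite{ZhouZhang} for the relay model.

Section~\ref{sec:pre} describes the model and the candidate formula. Section~\ref{sec:analysis} proves the upper bounds, for linear codes in Theorem~\ref{thm:linear} and for arbitrary codes with $d=k$ in Theorem~\ref{thm:dk}. Section~\ref{sec:codes} constructs the codes, derives the capacity, gives numerical examples, and shows that the formula can fail with five separate nodes. Section~\ref{sec:conclusion} lists the cases that remain open.

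\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Distributed Storage System with Clusters and Separate Nodes (CSN-DSS)}

\textbf{CSN-DSS model:} As in~\cite{WWL}, there are $L$ clusters of $R$ nodes and $S$ separate nodes, so $n=LR+S$. A \textbf{group} is either a cluster or a single separate node. Any $k$ nodes must recover the file. A failed node must be repairable from every set of $d$ other nodes that contains the rest of its group, where $\max\{k,R-1\}\le d\le n-1$.

A cluster node downloads $\beta_I$ symbols from each of its $d_I=R-1$ intra-cluster helpers and $\beta_C$ from each of its $d_C=d-R+1$ cross-cluster helpers. A separate node downloads $\beta_S$ from each helper. Following~\cite{WWLS}, we take $\beta_S=\beta_C$ throughout and call this value $\beta$. Write
\[
r\triangleq d-k,\qquad s\triangleq d-k+1.
\]
The largest number of whole groups contained in $k$ nodes is
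\begin{equation}\label{eq:q}
q\triangleq S_0+\left\lfloor\frac{k-S_0}{R}\right\rfloor,\qquad S_0\triangleq\min\{S,k\}.
\end{equation}
If $q=0$, then $S=0$ and $k<R$, and an MDS code stores $k\alpha$ symbols with no cross-cluster traffic. We therefore assume $q\ge1$.

\subsection{Exact-Repair Codes}

The file is uniformly distributed with entropy $\M$. Each node stores a function of the file, and each repair message is a function of the content of its sender. Their entropies are bounded by $\alpha$, $\beta_I$ and $\beta$, as appropriate. The messages must determine the content of the failed node.

A code is \textbf{linear} if the file lies in $\F^{\M}$ for a finite field $\F$, the contents lie in $\F^\alpha$, and all these functions are linear. A \textbf{codeword} is the tuple of the $n$ contents. A code is \textbf{helper-independent} if the message from a helper to a failed node does not depend on which other helpers take part. This is automatic when $d=n-1$.

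The \textbf{capacity} of a class of codes at $(\alpha,\beta_I,\beta)$ is the supremum of $\M/c$ over $c>0$ and all codes of the class with parameters at most $c(\alpha,\beta_I,\beta)$. Codes can be repeated and padded, so a continuous homogeneous bound proved for integer parameters also bounds the capacity.

\subsection{Problem Formulation}

We measure the file size through its \textbf{deficiency} $D\triangleq k\alpha-\M$. With $0^0=1$ and $A_{q,-1}=0$, define
\[
A_{q,\mu}\triangleq\sum_{j=0}^{\mu}\binom qj r^{\mu-j},\qquad
B_{q,\mu}\triangleq A_{q-1,\mu-1},\qquad
D_{q,\mu}\triangleq\binom q{\mu+1}.
\]
The index $\mu$ is called the \textbf{mode}. These are the storage, bandwidth and deficiency of a cascade code with recovery degree $q$ and repair degree $q+r$. The definition and Pascal's rule give
\begin{equation}\label{eq:ident}
A_{q,\mu}=rA_{q,\mu-1}+\binom q\mu=B_{q,\mu}+B_{q,\mu+1},\qquad
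A_{q,\mu}-sB_{q,\mu}=\binom{q-1}{\mu},
\end{equation}
and, for $q\ge2$ and $\mu\ge1$,
\begin{equation}\label{eq:pascal}
(A,B,D)_{q,\mu}=(A,B,D)_{q-1,\mu}+(A,B,D)_{q-1,\mu-1}.
\end{equation}
The number $qB_{q,\mu}/A_{q,\mu}$ is the mean of $j\in\{0,\dots,\mu\}$ under the weights $\binom qjr^{\mu-j}$. Hence $B_{q,\mu}/A_{q,\mu}$ increases strictly from $0$ at $\mu=0$ to $1/s$ at $\mu=q$.

For $0\le\mu<q$, let $\ell_{q,\mu}(\alpha,\beta)$ be the linear form that equals $D_{q,\nu}$ at $(A_{q,\nu},B_{q,\nu})$ for $\nu=\mu,\mu+1$. Define
\[
\Delta_q(\alpha,\beta)\triangleq
\begin{cases}
\ell_{q,\mu}(\alpha,\beta),& B_{q,\mu}/A_{q,\mu}\le\beta/\alpha\le B_{q,\mu+1}/A_{q,\mu+1},\\
0,&\beta/\alpha\ge1/s,
\end{cases}
\]
and $\Delta_0\triangleq0$. The first and last forms are
\begin{equation}\label{eq:ends}
\ell_{q,0}=q\alpha-\Big(sq+\binom q2\Big)\beta,\qquad \ell_{q,q-1}=\alpha-s\beta.
\end{equation}
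Our problem is to decide when the capacity for $\beta_I\ge\alpha$ equals
\begin{equation}\label{eq:formula}
\mathbf C(\alpha,\beta)\triangleq k\alpha-\Delta_q(\alpha,\beta).
\end{equation}

\section{Analysis of CSN-DSSs under Exact Repair}\label{sec:analysis}

All bounds in this section hold for every $\beta_I$. Subsection~\ref{sub:terms} defines the ranks, Subsection~\ref{sub:ranks} proves two inequalities for them, and Subsection~\ref{sub:linear} combines these. Subsection~\ref{sub:dk} treats nonlinear codes. We write $[j]=\{1,\dots,j\}$, $x^+=\max\{x,0\}$, and $\I(\cdot)$ for an indicator.

\subsection{Terminologies and the Cut Bound}\label{sub:terms}

\begin{lemma}\label{lem:cut}
Every exact-repair code satisfies $D\ge j\alpha-\big(sj+\binom j2\big)\beta$ for $0\le j\le q$.
\end{lemma}

\begin{proof}
Take a set $K$ of $k$ nodes containing $j$ whole groups, and label one node from each of these groups by $1,\dots,j$. Let $O$ be a set of $s$ further nodes, and repair each labelled node from the rest of $K\cup O$. Suppose we know the $k-j$ unlabelled nodes of $K$, the $sj$ messages from $O$, and the message from $x$ to $i$ for all $1\le i<x\le j$. Then we can rebuild $1,\dots,j$ in turn and recover the file. Each of these messages passes between different groups.
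\end{proof}

For $S\le1$ and $\beta_I\ge\alpha$, the best of these bounds gives the functional-repair capacity of~\cite{WWL,WWLS}. By \eqref{eq:ends}, the lemma covers the first and last segments of $\Delta_q$. The other segments need more.

Until the end of Subsection~\ref{sub:linear}, let $S\le1$ and fix a linear code with $\beta\le\alpha$. Put $\hat q=q$ if the code is helper-independent or if
\begin{equation}\label{eq:cong}
(d+1-S)\bmod R\ \le\ (k-S)\bmod R,
\end{equation}
and put $\hat q=q-1$ otherwise. Condition \eqref{eq:cong} holds whenever $d=n-1$ or $R$ divides $s$. The definitions below are needed only when $\hat q\ge3$. Let $m=\hat q-1$.

\textbf{Special node and repair maps:} We fix a node $\sigma$, which is the separate node if $S=1$, and a family $\mathcal G$ of clusters that do not contain $\sigma$. We also fix linear maps $\phi_{xi}:\F^\alpha\to\F^\beta$. Here $x$ is a node in a cluster of $\mathcal G$, and $i$ is either $\sigma$ or a node in another cluster of $\mathcal G$.
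\begin{itemize}
\item For a helper-independent code, $\sigma$ is arbitrary if $S=0$. The family $\mathcal G$ consists of all clusters not containing $\sigma$, and $\phi_{xi}$ is the map by which $x$ helps $i$. The group of $\sigma$ and any $m$ clusters of $\mathcal G$ have at most $k$ nodes together. So the other clusters of $\mathcal G$ have at least $n-k\ge s$ nodes.
\item For any other code, fix a set $N_0$ of $d+1$ nodes containing the separate node, if there is one, and $\lfloor(d+1-S)/R\rfloor$ whole clusters. If $S=0$, take $\sigma$ in one of these clusters. Let $\mathcal G$ consist of those that do not contain $\sigma$, and let $\phi_{xi}$ be the map used when $i$ is repaired from $N_0\setminus\{i\}$. The number $\lfloor(d+1-S)/R\rfloor-\lceil s/R\rceil$ equals $\lfloor(k-S)/R\rfloor$ under \eqref{eq:cong}, and is one less otherwise. Thus $|\mathcal G|=m+\lceil s/R\rceil$.
\end{itemize}
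By sending extra symbols, we may assume that every $\phi_{x\sigma}$ has rank exactly $\beta$. Extending the field preserves the code and its parameters, so we may also give the nodes distinct labels $z_i\in\F$.

\textbf{Selections:} A selection consists of a sequence of nodes, renamed $1,\dots,m$, from distinct clusters of $\mathcal G$, and a set $O$ of $s$ nodes from the other clusters of $\mathcal G$. In both cases above there is a set $N$ of $d+1$ nodes with the following properties. It contains $O$ and the groups of $\sigma,1,\dots,m$. Each $i\in\{\sigma\}\cup[m]$ is repaired from $N\setminus\{i\}$, and the helpers $x\in O\cup[m]$ use the maps $\phi_{xi}$ in this repair.

\textbf{Two-index ranks:} Fix a node $x$ in a cluster of $\mathcal G$, and a set $J$ of nodes from distinct other clusters of $\mathcal G$. Let $V\subseteq(\F^\beta)^J$ be the image of the map $w\mapsto(\phi_{xi}(w))_{i\in J}$, and let $V^0\subseteq V$ be the image of $\ker\phi_{x\sigma}$. Let $T$ be the operator that multiplies block $i$ by $z_i$. For $t,u\ge0$, define
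\[
V_{t,u}\triangleq\sum_{0\le l<t}T^lV^0+\sum_{0\le l<u}T^lV,\qquad
\rho^x_{t,u}(J)\triangleq\dim V_{t,u}.
\]
The ranks with $u=t$ are the Vandermonde ranks of~\cite{TianLinear}. For $u\le t$, consider the space of vector polynomials
\[
\mathcal P^x_{t,u}\triangleq\{w(z)\in\F^\alpha[z]:\ \deg w<t,\ \deg\phi_{x\sigma}(w)<u\},
\]
where the zero polynomial has degree $-\infty$. Its dimension is $t\alpha-(t-u)\beta$, and $\rho^x_{t,u}(J)$ is the rank on this space of the \textbf{evaluation map} $w\mapsto(\phi_{xi}(w(z_i)))_{i\in J}$.

Let $\bar\rho_{t,u}(j)$ be the average of $\rho^x_{t,u}(J)$ over all such pairs $(x,J)$ with $|J|=j$, and put
\[
U_{t,u}\triangleq\bar\rho_{t,u}(m)\le m\beta,\qquad
Z_{t,u}\triangleq\sum_{j=0}^{m-1}\bar\rho_{t,u}(j)\le\binom m2\beta.
\]
Both arrays vanish at $(0,0)$ and are nondecreasing in each index. Both are also \textbf{submodular}, that is, they satisfy
\[
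f_{t+1,u}+f_{t,u+1}\ge f_{t,u}+f_{t+1,u+1}.
\]
Indeed, $V_{t+1,u}$ and $V_{t,u+1}$ both contain $V_{t,u}$, and their sum is $V_{t+1,u+1}$. For any array $f$, write
\[
f^-_{t,u}\triangleq f_{t-1,(u-1)^+},\qquad
(Pf)_{t,u}\triangleq uf_{t+1,u+1}+(t-u)f_{t+1,u}.
\]

\subsection{Two Inequalities for the Ranks}\label{sub:ranks}

The next two lemmas extend the ordered repair inequality and the deletion inequality of~\cite{TianLinear}.

\begin{lemma}\label{lem:repair}
For $t\ge1$ and $0\le u\le t$,
\[
tD\ge(t-u)(\alpha-s\beta)+m\alpha-m\beta\,\I(u=0)-\big(sU_{t,u}+Z_{t,u}-Z^-_{t,u}\big).
\]
\end{lemma}

\begin{proof}
Fix a selection and its set $N$, and let $K=N\setminus O$, so that $|K|=k$. Consider the polynomials $y(z)$ of degree less than $t$ whose coefficients are codewords. They form a space of dimension $t\M$. Let $y_x(z)$ be the component at node $x$. We impose linear conditions in four steps until only $y=0$ remains.

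\textbf{Step 1:} Require $y_x=0$ for all $x\in K\setminus(\{\sigma\}\cup[m])$. This takes at most $(k-m-1)t\alpha$ conditions.

\textbf{Step 2:} Require $y_x\in\mathcal P^x_{t,u}$ for all $x\in O\cup[m]$. This takes at most $(s+m)(t-u)\beta$ conditions. For $l\ge u$, the coefficient of $z^l$ is now a codeword in which all messages to $\sigma$ vanish. Hence $\deg y_\sigma<u$, and at most $u\alpha$ more conditions give $y_\sigma=0$.

\textbf{Step 3:} Require $\phi_{xi}(y_x(z_i))=0$ for $x\in O$ and $i\in[m]$, and also for $1\le i<x\le m$. This takes at most
\[
\sum_{x\in O}\rho^x_{t,u}([m])+\sum_{i=1}^m\rho^i_{t,u}([i-1])
\]
conditions.

\textbf{Step 4:} Take $i=1,\dots,m$ in turn, and suppose that $y_1=\dots=y_{i-1}=0$. All messages to $i$ vanish in the codeword $y(z_i)$, so $y_i(z_i)=0$. Thus $y_i=(z-z_i)w$, where $w\in\mathcal P^i_{t-1,(u-1)^+}$. By Step 3 and the distinctness of the labels, $w$ lies in the kernel of the evaluation map for $J=[i-1]$. This kernel has dimension
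\[
(t-1)\alpha-(t-u)\beta+\beta\,\I(u=0)-\rho^i_{t-1,(u-1)^+}([i-1]),
\]
and at most that many conditions give $y_i=0$.

Now $y$ vanishes on $K$, so $y=0$. The number of conditions is therefore at least $t\M$. Averaging over all selections gives
\[
t\M\le(k-m-1)t\alpha+s(t-u)\beta+u\alpha+m(t-1)\alpha+m\beta\,\I(u=0)+sU_{t,u}+Z_{t,u}-Z^-_{t,u},
\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:delete}
For $t\ge1$ and $0\le u\le t$,
\[
(m-t-1)U_{t,u}+(PU)_{t,u}+(PZ)_{t,u}\le(t+2)Z_{t,u}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and $J$. Let $\Pi_i$ consist of the vectors of $V_{t,u}$ supported on block $i$, and let $\Pi=\bigoplus_{i\in J}\Pi_i$. Then $T\Pi\subseteq\Pi$ and $\dim\Pi_i=\rho^x_{t,u}(J)-\rho^x_{t,u}(J\setminus\{i\})$. Put $W_{a,b}=(V_{a,b}+\Pi)/\Pi$, and consider the chain
\[
0=W_{0,0}\subseteq W_{1,0}\subseteq\dots\subseteq W_{t-u,0}\subseteq W_{t-u+1,1}\subseteq\dots\subseteq W_{t,u}.
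\]
For $0\le a<t-u$, the operator $T^{t-a}$ induces a map
\[
W_{a+1,0}/W_{a,0}\longrightarrow W_{t+1,u}/W_{t,u}.
\]
It is onto, because the target is spanned by $T^tV^0$. For $1\le l\le u$, the operator $T^l$ induces a map
\[
W_{t-l+1,u-l+1}/W_{t-l,u-l}\longrightarrow W_{t+1,u+1}/W_{t,u}.
\]
It is onto, because the target is spanned by $T^tV^0+T^uV$. Adding the dimensions of the $t$ steps of the chain, and omitting $x$ and $J$, we get
\[
\rho_{t,u}-\dim\Pi\ge(t-u)(\rho_{t+1,u}-\rho_{t,u})+u(\rho_{t+1,u+1}-\rho_{t,u}).
\]
Averaging over the pairs $(x,J)$ with $|J|=j$ gives
\[
(j-t-1)\bar\rho_{t,u}(j)+(P\bar\rho(j))_{t,u}\le j\,\bar\rho_{t,u}(j-1).
\]
Sum this over $j=1,\dots,m$ and use $\bar\rho(0)=0$.
\end{proof}

\subsection{The Bound for Linear Codes with at Most One Separate Node}\label{sub:linear}

We now look for nonnegative multipliers that eliminate the ranks from Lemmas~\ref{lem:repair} and~\ref{lem:delete}. Identity \eqref{eq:pascal} suggests the choice. The index $t$ should carry the weights of one segment of $\Delta_m$, and the index $u$ those of the preceding segment.

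\textbf{Weights of height $p$:} Let $m\ge2$ and $1\le p\le m$. Take numbers $h_0$ and $\gamma_0=0,\gamma_1,\dots,\gamma_p$ with
\begin{equation}\label{eq:gamma}
(m-t)\gamma_t=t(r\gamma_{t-1}+h_0),\qquad 1\le t\le p.
\end{equation}
For $p<m$ we take $h_0>0$. For $p=m$ we take $h_0=\gamma_1=\dots=\gamma_{m-1}=0$ and $\gamma_m>0$. Put $g_0=0$ and, for $1\le t\le p$,
\[
g_t=\gamma_t-\gamma_{t-1},\qquad a_t=(t+1)g_t-(t-1)g_{t-1},\qquad h_t=h_0+s(a_1+\dots+a_t).
\]

\begin{lemma}\label{lem:weights}
These numbers can be scaled so that $h_p=1$, and then have the following properties.
\begin{enumerate}
\item $h_t=(m-1-t)g_{t+1}+tg_t$ for $0\le t<p$.
\item $0\le g_1\le\dots\le g_p\le1/(m+1)$, and all $a_t\ge0$.
\item If $p<m$, then $g_1>0$ and $h_t/g_{t+1}$ is nonincreasing for $0\le t<p$.
\item With $c=\sum_tta_t$ and $\lambda=m\sum_ta_t$, we have $cD_{m,\nu}=\lambda A_{m,\nu}-mB_{m,\nu}$ for $\nu=p-1,p$.
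\end{enumerate}
\end{lemma}

\begin{proof}
By telescoping,
\begin{equation}\label{eq:partial}
a_1+\dots+a_t=\gamma_t+tg_t=(t+1)\gamma_t-t\gamma_{t-1}.
\end{equation}
Property 1) for $t=0$ is the first equation of \eqref{eq:gamma}. For $t\ge1$, subtract equation $t$ of \eqref{eq:gamma} from equation $t+1$ and use \eqref{eq:partial}.

Let $p<m$. Subtracting consecutive instances of 1) gives
\[
(m-1-t)(g_{t+1}-g_t)=2sg_t+r(t-1)(g_t-g_{t-1}),\qquad 1\le t<p.
\]
Since $g_1>0$, the $g_t$ increase. Put $\theta_t=t(1-g_t/g_{t+1})$. Then
\[
\frac{h_t}{g_{t+1}}=m-1-\theta_t,\qquad
\frac{g_{t+1}}{g_t}=1+\frac{2s+r\theta_{t-1}}{m-1-t}\quad(t\ge1).
\]
We have $\theta_0=0\le\theta_1$, and the second identity shows that $\theta_{t-1}\le\theta_t$ implies $\theta_t\le\theta_{t+1}$. This proves 3).

For $p=m$ the $g_t$ are clearly nondecreasing. In both cases $a_t\ge0$, and 1) gives $h_p\ge h_{p-1}+a_p=(m+1)g_p>0$. This justifies the scaling and proves 2).

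For 4), substitute $1=h_0+s\sum_ta_t$, the last identity of \eqref{eq:ident}, and $D_{m,\nu}=\frac m{\nu+1}\binom{m-1}{\nu}$. This gives
\[
\frac{\lambda A_{m,\nu}-mB_{m,\nu}-cD_{m,\nu}}m
=\frac1{\nu+1}\binom{m-1}{\nu}\sum_{t=1}^p(\nu+1-t)a_t-h_0B_{m,\nu}.
\]
For $\nu=p-1,p$ the sum equals $(\nu+1)\gamma_\nu$, by \eqref{eq:partial}. The sequences $\binom{m-1}{\nu}\gamma_\nu$ and $h_0B_{m,\nu}$ both vanish at $\nu=0$. By \eqref{eq:gamma} and \eqref{eq:ident}, both satisfy $y_\nu=ry_{\nu-1}+h_0\binom{m-1}{\nu-1}$ for $1\le\nu\le p$. Hence they agree.
\end{proof}

\textbf{Matching two heights:} Let $2\le p\le m$. Unprimed letters denote the weights of height $p$, and primed letters those of height $p-1$. Then
\begin{equation}\label{eq:dominate}
g'_t\ge g_t,\quad h'_t\ge h_t\qquad(0\le t\le p-1).
\end{equation}
Indeed, if $p<m$ the primed numbers are the unprimed ones divided by $h_{p-1}\le1$, and if $p=m$ the right sides vanish. Put $\Gamma=\max\{g_p,g'_{p-1}\}$, and extend the sequences by $g_{p+1}=g'_p=\Gamma$ and $h'_{-1}=0$. For $1\le t\le p$ and $0\le u\le p-1$, define
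\[
a_{t,u}\triangleq\frac1s\,\big|(h_{t-1},h_t]\cap(h'_{u-1},h'_u]\big|,\qquad
b_{t,u}\triangleq\big|(g_t,g_{t+1}]\cap(g'_u,g'_{u+1}]\big|,
\]
where $|\cdot|$ denotes length. By \eqref{eq:dominate}, both vanish for $u>t$. Moreover $\sum_ua_{t,u}=a_t$, and $\sum_ta_{t,u}=a'_u$ for $u\ge1$.

\begin{lemma}\label{lem:match}
Let $f$ be submodular on $\{0,\dots,p\}\times\{0,\dots,p-1\}$. Extend it by $f_{t,u}=f_{\min\{t,p\},\min\{u,p-1\}}$. Then
\begin{align}
s\sum a_{t,u}f_{t,u}&\le\sum b_{t,u}\big[(Pf)_{t,u}+(m-t-1)f_{t,u}\big]+\big(1-(m-1)\Gamma\big)f_{p,p-1},\label{eq:matchU}\\
2g_1f_{0,0}+\sum a_{t,u}\big(f_{t,u}-f^-_{t,u}\big)&\le\sum b_{t,u}\big[(Pf)_{t,u}-(t+2)f_{t,u}\big]+2\Gamma f_{p,p-1}.\label{eq:matchZ}
\end{align}
\end{lemma}

\begin{proof}
Throughout, $0\le i<p$ and $0\le j<p-1$. Expand $f$ in its mixed second differences. By submodularity, $f$ is a function of $t$, plus a function of $u$, plus a nonnegative combination of the functions $\I(t>i,\,u\le j)$. Part 1 proves equality for functions of one index. Part 2 proves the inequalities for the remaining functions.

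\textbf{Part 1:} For $f=1$, both sides of \eqref{eq:matchU} equal $1-h_0=1-(m-1)g_1$, and both sides of \eqref{eq:matchZ} equal $2g_1$.

Let $f=\I(t>i)$. Then $Pf$ equals $t$ for $t>i$, equals $i$ for $t=i$, and vanishes otherwise. The two left sides are $1-h_i$ and $a_{i+1}$. The two right sides are
\[
1-(m-1)g_{i+1}+i(g_{i+1}-g_i)\qquad\text{and}\qquad 2g_{i+1}+i(g_{i+1}-g_i).
\]
They agree with the left sides by Lemma~\ref{lem:weights} and the definition of $a_{i+1}$.

Let $f=\I(u>j)$. Then $Pf$ equals $t$ for $u>j$, equals $j$ for $u=j$, and vanishes otherwise. The same calculation applies, with the primed weights and with $j$ in place of $i$.

\textbf{Part 2:} Let $f=\I(t>i,\,u\le j)$. There are two cases.

$\bullet$ Suppose that $g'_{j+1}\ge g_{i+1}$. Then $h'_j\ge h_i$. This is immediate if $p=m$, and it follows from \eqref{eq:dominate} if $j\ge i$. Otherwise Lemma~\ref{lem:weights} gives $h'_j/g'_{j+1}=h_j/g_{j+1}\ge h_i/g_{i+1}$. Consequently $a_{t,u}=b_{t,u}=0$ whenever $t\le i$ and $u>j$.

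The function $\I(t\le i,\,u>j)$ differs from $f$ by functions of one index, so by Part 1 we may use it instead. It vanishes at $(0,0)$, at $(p,p-1)$, and wherever $a_{t,u}$ or $b_{t,u}$ is positive. Thus both left sides are at most zero and both right sides are at least zero.

$\bullet$ Suppose that $g'_{j+1}<g_{i+1}$. Then $j<i$ by \eqref{eq:dominate}. The function $f$ vanishes at $(0,0)$, at $(p,p-1)$, and wherever $b_{t,u}>0$. Only $t=i$ contributes to the right sides, and
\[
(Pf)_{i,u}=(i-j)\,\I(u\le j)+j\,\I(u<j).
\]
Both right sides therefore equal
\[
E=(i-j)(g'_{j+1}-g_i)^++j(g'_j-g_i)^+.
\]
Since $s\ge1$, both left sides are at most $s\sum a_{t,u}f_{t,u}=(h'_j-h_i)^+$. Finally, Lemma~\ref{lem:weights} and $i\le m-1$ give
\[
h'_j-h_i=(m-1-i)(g'_{j+1}-g_{i+1})+(i-j)(g'_{j+1}-g_i)+j(g'_j-g_i)\le E.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:linear}
Let $S\le1$. Every linear exact-repair code satisfies $\M\le k\alpha-\Delta_{q-1}(\alpha,\beta)$. If the code is helper-independent, or if \eqref{eq:cong} holds, then $\M\le k\alpha-\Delta_q(\alpha,\beta)$.
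\end{theorem}

\begin{proof}
We show that $D\ge\Delta_{m+1}(\alpha,\beta)$ for $m=\hat q-1$. The definitions and lemmas above remain valid for every smaller $m\ge2$, since selections still exist. So the same proof also gives $D\ge\Delta_{q-1}$ when $\hat q=q$.

Since $D\ge0$, we may assume $m\ge0$ and $\beta\le\alpha/s$. It suffices to prove $D\ge\ell_{m+1,\mu}(\alpha,\beta)$ for $0\le\mu\le m$. Lemma~\ref{lem:cut} and \eqref{eq:ends} cover $\mu=0$ and $\mu=m$. Let $1\le\mu\le m-1$, and put $p=\mu+1$.

Apply \eqref{eq:matchU} to $U$ and \eqref{eq:matchZ} to $Z$, and add the results. The arrays are nondecreasing, so the extension in Lemma~\ref{lem:match} can only lower $PU$ and $PZ$ at the points with $u\le t$. By Lemma~\ref{lem:delete}, the total coefficient of each positive $b_{t,u}$ is therefore at most zero. Also $1-(m-1)\Gamma\ge0$ by Lemma~\ref{lem:weights}. Hence
\[
\sum a_{t,u}\big(sU_{t,u}+Z_{t,u}-Z^-_{t,u}\big)\le\big(1-(m-1)\Gamma\big)m\beta+2\Gamma\binom m2\beta=m\beta.
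\]
Now add the inequalities of Lemma~\ref{lem:repair} with weights $a_{t,u}$. With $e=\alpha-s\beta$, we obtain
\begin{equation}\label{eq:final}
c(D-e)+c'e\ \ge\ \lambda(\alpha-\beta)+\lambda'\beta-m\beta.
\end{equation}
As $c>0$, this bounds $D$ from below by a linear form in $(\alpha,\beta)$.

To identify the form, substitute $(\alpha,\beta,D)=(A,B,D)_{m+1,\nu}$ with $\nu\in\{p-1,p\}$. By \eqref{eq:ident} and \eqref{eq:pascal},
\[
e=D_{m,\nu-1},\quad D-e=D_{m,\nu},\quad \alpha-\beta=A_{m,\nu},\quad \beta=A_{m,\nu-1}=B_{m,\nu}+B_{m,\nu-1}.
\]
Add property 4) of Lemma~\ref{lem:weights} for height $p$ at $\nu$ to the same property for height $p-1$ at $\nu-1$. The sum says that \eqref{eq:final} is an equality at both points. The form is therefore $\ell_{m+1,\mu}$.
\end{proof}

For example, take $m=2$, $s=2$ and $\mu=1$. Then $c=\lambda=1$, $c'=2/5$ and $\lambda'=4/5$, and \eqref{eq:final} reads $5D\ge8\alpha-17\beta$.

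\subsection{The Bound for Arbitrary Codes with $d=k$}\label{sub:dk}

We use the following result of Tian~\cite[Section 4, inequality (9)]{TianDK}. Let $Y_0,\dots,Y_q$ be finitely valued random variables with any joint distribution. Let $Y_{i\to j}$ be a function of $Y_i$ for $i\ne j$, and suppose that each $Y_j$ is a function of $(Y_{i\to j})_{i\ne j}$. Then, for $1\le\nu\le q$,
\begin{equation}\label{eq:tian}
\binom{\nu+1}2H(Y_0,\dots,Y_q)\le\binom\nu2\sum_iH(Y_i)+\sum_{i<j}H(Y_{i\to j}).
\end{equation}
The messages to node $0$ do not appear in \eqref{eq:tian}, so that node need not have an efficient repair.

\begin{theorem}\label{thm:dk}
If $d=k$, then for any $S$ every exact-repair code, linear or not, satisfies $\M\le k\alpha-\Delta_q(\alpha,\beta)$.
\end{theorem}

\begin{proof}
Choose $K$ and the nodes $1,\dots,q$ as in Lemma~\ref{lem:cut} with $j=q$, and write $O=\{0\}$. Condition on the contents of the $k-q$ unlabelled nodes of $K$. Each node of $[q]$ is then repaired from the other nodes of $\{0,\dots,q\}$. Node $0$ is determined if the nodes $1,\dots,q$ send their whole contents. Apply \eqref{eq:tian} to each conditional distribution and average. This gives
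\[
\binom{\nu+1}2(q\alpha-D)\le\binom\nu2(q+1)\alpha+\binom{q+1}2\beta.
\]
Since $r=0$, the right side minus the left side at $(A,B,D)_{q,\mu}$ equals $\frac12(\mu-\nu)(\mu-\nu+1)\binom{q+1}{\mu+1}$. This vanishes for $\mu=\nu-1,\nu$. The inequality is thus $D\ge\ell_{q,\nu-1}(\alpha,\beta)$. Together with $D\ge0$, this proves the theorem.
\end{proof}

\section{Code Constructions and Numerical Results for CSN-DSSs}\label{sec:codes}

In this section $S$ is arbitrary. Let $\F$ be a finite field with $|\F|>n$ in which $R$ divides $|\F|-1$. Identify the nodes with distinct elements of $\F$, so that each cluster is a coset of the multiplicative subgroup of order $R$.

\textbf{The symbol algebra:} Let $\A$ be the graded $\F$-algebra generated in degree one by $\xi_1,\dots,\xi_r$ and $\eta_1,\dots,\eta_q$, subject to
\[
\eta_i^2=0,\qquad \eta_i\eta_j=-\eta_j\eta_i,\qquad \eta_i\xi_j=-\xi_j\eta_i.
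\]
It is the signed tensor product of a free algebra and an exterior algebra, and it restates the spaces used for moulin codes~\cite{Moulin}. A basis consists of the products of a word in the $\xi$'s and an increasing product of $\eta$'s. Hence the part $\A_\mu$ of degree $\mu$ has dimension $A_{q,\mu}$. List all the generators as $e_1,\dots,e_{q+r}$.

For $v\in\F^{q+r}$, let $\partial_v$ be the linear map with
\[
\partial_ve_i=v_i,\qquad \partial_v(ab)=(\partial_va)b+(-1)^{\deg a}a\,\partial_vb.
\]
It is well defined on $\A$, because it annihilates each defining relation.

\begin{lemma}\label{lem:rank}
$\dim\partial_v\A_\mu\le B_{q,\mu}$.
\end{lemma}

\begin{proof}
We may assume that some $v_i\ne0$. The map $\partial_v^2$ obeys the ordinary product rule and annihilates the generators, so it is zero. If $\partial_va=0$, then $a=\partial_v(e_ia)/v_i$. Thus the kernel of $\partial_v$ equals its image, and $\dim\partial_v\A_\mu+\dim\partial_v\A_{\mu+1}=A_{q,\mu}$. Since $\partial_v\A_0=0$, the claim follows from \eqref{eq:ident} by induction.
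\end{proof}

\textbf{Encoding procedure:} Let $Q(X)$ be the product of $X-x$ over $S_0$ separate nodes $x$. A polynomial $F$ of degree less than $d$, with coefficients in any vector space over $\F$, can be written uniquely as
\[
F=I+QG,\qquad \deg I<S_0,\qquad G=\sum_{j<d-S_0}G_jX^j.
\]
Attach the generators to coefficients as follows.
\begin{itemize}
\item The $\eta$'s are attached to the $S_0$ coefficients of $I$, and to those $G_j$ with $j<k-S_0$ for which $R$ divides $j+1$. By \eqref{eq:q} there are $q$ of these.
\item The generator $\xi_j$ is attached to $G_{k-S_0+j-1}$, for $1\le j\le r$.
\end{itemize}
Let $\Phi_i(F)$ be the coefficient attached to $e_i$. The code of mode $\mu$ consists of the polynomials $F$ of degree less than $d$, with coefficients in $\A_\mu$, that satisfy
\begin{equation}\label{eq:check}
\sum_{i=1}^{q+r}e_i\,\Phi_i(F)=0\quad\text{in }\A_{\mu+1}.
\end{equation}
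Node $x$ stores $F(x)$.

\begin{theorem}\label{thm:code}
For any $S$ and $0\le\mu\le q$, this construction gives a linear helper-independent exact-repair code over $\F$ with $\alpha=\beta_I=A_{q,\mu}$, $\beta=B_{q,\mu}$ and $\M=k\alpha-D_{q,\mu}$.
\end{theorem}

\begin{proof}
By \eqref{eq:ident}, the solutions of \eqref{eq:check} form a space of dimension at least $dA_{q,\mu}-A_{q,\mu+1}=kA_{q,\mu}-D_{q,\mu}$. We map the file injectively and linearly into this space.

\textbf{Data collection:} Suppose that a solution $F$ vanishes on a set $K$ of $k$ nodes. Then $F=Q_K\sum_{j=1}^rH_jX^{j-1}$, where $Q_K=\prod_{x\in K}(X-x)$ and $H_j\in\A_\mu$. The quotient of $Q_KX^{j-1}$ by $Q$ is monic of degree $k-S_0+j-1$. So \eqref{eq:check} becomes $\sum_j\zeta_jH_j=0$, where $\zeta_j$ is $\xi_j$ plus a linear combination of $\xi_1,\dots,\xi_{j-1}$ and the $\eta$'s.

Suppose that some $H_j$ is nonzero. Let $l$ be the greatest length of a $\xi$-word occurring in any $H_j$, and let $j^*$ be the largest index in which this length occurs. In $\sum_j\zeta_jH_j$, the terms whose $\xi$-word has length $l+1$ and begins with $\xi_{j^*}$ come only from $\xi_{j^*}H_{j^*}$. They do not cancel, which is a contradiction. Hence $F=0$, and any $k$ nodes recover the file.

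\textbf{Repair procedure:} For each group $C$ there are nonzero scalars $w_x$ and a vector $v$, independent of $F$, such that
\begin{equation}\label{eq:local}
\sum_{x\in C}w_xF(x)=\sum_iv_i\Phi_i(F).
\end{equation}
If $S\ge k$, this is clear, because every coefficient of $I$ and $G$ has a generator attached. Let $S<k$. At a separate node, $F(x)=I(x)$. For a cluster, take $w_x=x/Q(x)$. The sum $\sum_{x\in C}x^{j+1}$ vanishes unless $R$ divides $j+1$, so the left side of \eqref{eq:local} involves only attached coefficients.

To repair a node of $C$, the other nodes of $C$ send their contents. Every other helper $x$ sends $\partial_vF(x)$, which takes at most $B_{q,\mu}$ symbols by Lemma~\ref{lem:rank}. The newcomer knows $\partial_vF$ at $d$ points and interpolates it, which yields every $\partial_v\Phi_i(F)$. Applying $\partial_v$ to \eqref{eq:check} gives
\[
\sum_iv_i\Phi_i(F)=\sum_ie_i\,\partial_v\Phi_i(F).
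\]
So the newcomer knows the right side of \eqref{eq:local}, and solves for the one missing value of $F$.
\end{proof}

We can now state the capacity.

\begin{theorem}\label{thm:main}
Let $\beta_I\ge\alpha$ and $\beta_S=\beta_C=\beta$. Then $\mathbf C(\alpha,\beta)=k\alpha-\Delta_q(\alpha,\beta)$ is the capacity of
\begin{enumerate}
\item linear helper-independent exact-repair codes, whenever $S\le1$;
\item all linear exact-repair codes, whenever $S\le1$ and either \eqref{eq:cong} holds or $\beta/\alpha=B_{q,\mu}/A_{q,\mu}$ for some $0\le\mu\le q$;
\item all exact-repair codes, for any $S$, whenever $d=k$ or $q\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Space sharing between consecutive modes of Theorem~\ref{thm:code} achieves $\mathbf C(\alpha,\beta)$. Theorem~\ref{thm:linear} gives the converse in 1), and in 2) under \eqref{eq:cong}.

Consider a corner in 2). For $\mu=0$ and $\mu=q$ the converse is Lemma~\ref{lem:cut}. For $1\le\mu\le q-1$, identity \eqref{eq:pascal} gives $\Delta_{q-1}(A_{q,\mu},B_{q,\mu})=D_{q,\mu}$, so the first bound of Theorem~\ref{thm:linear} is already tight.

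In 3), use Theorem~\ref{thm:dk} if $d=k$. If $q\le2$, the forms in \eqref{eq:ends} are the only segments, and Lemma~\ref{lem:cut} suffices.
\end{proof}

\textbf{Influence of one separate node:} Add a separate node to a cluster DSS, keeping $k$ and $d$ fixed. If $R$ divides $k$, then $q$ does not change, and neither does the capacity in 1). This parallels the functional-repair result of~\cite{WWLS}. Otherwise $q$ grows by one. Even then, by \eqref{eq:pascal}, every interior corner of the new tradeoff lies on the old one.

\textbf{A six-node code:} Take the parameters $n=6$, $k=4$, $R=3$, $S=0$ and $d_C=3$ of the example in~\cite{WWL}. Here $q=r=1$. Use $\F_7$, with clusters $\{1,2,4\}$ and $\{3,5,6\}$. In mode $1$, write $F=f\xi_1+g\eta_1$ with scalar polynomials $f,g$ of degree at most $4$. Condition \eqref{eq:check} says that $f_4=0$ and $g_4=f_2$, so $\M=8$. Node $x$ stores $(f(x),g(x))$.

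Each cross-cluster helper sends $g(x)$. The newcomer interpolates $g$ and so learns $f_2$. It then uses $\sum_{x\in C}xf(x)=\pm3f_2$, where the sign is the common value of $x^3$ on its cluster $C$. All six nodes are repaired with $\beta_I=2$ and $\beta_C=1$. This smallest case is a piggybacking code in the sense of~\cite{Piggy}.

\textbf{A twenty-node system:} Take $L=5$, $R=4$, $S=0$, $k=16$ and $d=19$, so that $q=4$ and $r=3$. The codes exist over $\F_{25}$, and the corners of the linear tradeoff are as follows.
\begin{center}
\begin{tabular}{l|rrrrr}
mode $\mu$ & 0 & 1 & 2 & 3 & 4\\ \hline
$\alpha$ & 1 & 7 & 27 & 85 & 256\\
$\beta$ & 0 & 1 & 6 & 21 & 64\\
linear exact-repair capacity & 12 & 106 & 428 & 1359 & 4096\\
functional-repair capacity & 12 & 106 & 429 & 1359 & 4096
\end{tabular}
\end{center}
Mode $0$ is a Tamo--Barg code. In general, mode $q$ is an MDS code with $\alpha=s^q$, whatever the number of clusters.

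\textbf{Several separate nodes:} Theorem~\ref{thm:code} achieves \eqref{eq:formula} for every $S$, but Theorem~\ref{thm:linear} does not extend to every $S$. The following code starts from layered codes~\cite{Layered} on the separate nodes.

\begin{theorem}\label{thm:five}
Let $(n,k,L,R,S)=(12,5,1,7,5)$, $d=11$, $\alpha=\beta_I=84$ and $\beta=9$. Over every sufficiently large finite field there is a linear exact-repair code with $\M=370>\mathbf C(84,9)$.
\end{theorem}

\begin{proof}
Here $q=5$ and $r=6$. Modes $1$ and $2$ have $(A,B,D)=(11,1,10)$ and $(76,10,10)$. Since $(84,9)=\frac{156}{34}(11,1)+\frac{15}{34}(76,10)$, we have $\mathbf C(84,9)=420-\frac{855}{17}<370$.

The file has $60$ private symbols for each separate node, $3$ symbols for each pair of separate nodes, and $4$ for each triple. This makes $370$ symbols. Each separate node stores its private symbols and the symbols of its pairs. The symbols of a triple are encoded into two codewords of the $[3,2]$ parity code, and each member stores one symbol of each. A separate node thus stores $60+4\cdot3+6\cdot2=84$ symbols.

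For each separate node $i$, choose three auxiliary linear forms of the whole file. A symbol of type $i$ is a linear combination of these three forms, the private symbols of $i$, and the symbols of the triples containing $i$. Each cluster node stores $9$ symbols of each type and $39$ unrestricted linear forms of the file, again $84$ in all.

Regard all the coefficients as indeterminates. Each requirement below holds when a certain minor is nonzero. It suffices to meet each one by some choice of coefficients, since over a large field they can then be met together.

To repair a separate node $i$, each other separate node sends its $3+3\cdot2=9$ symbols from the pair and the triples that it shares with $i$. This reveals all pairs and triples containing $i$. The cluster nodes send their $63$ symbols of type $i$. For suitable coefficients, these determine the $60$ private and $3$ auxiliary symbols. A cluster node is repaired by decoding the file from five nodes of its cluster.

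It remains to check data collection. Suppose the collector misses a set $J$ of $j\ge1$ separate nodes and contacts $j$ cluster nodes. It lacks $60j$ private symbols, $3\binom j2$ pair symbols, and $4\binom j3$ symbols from triples inside $J$. For each $i\notin J$, it also lacks $2\binom j2$ symbols from the triples formed by $i$ and two nodes of $J$.

For $i\in J$, let the $9j$ available symbols of type $i$ be distinct private symbols of $i$. For $i\notin J$, let them include the $2\binom j2$ missing triple symbols and the three auxiliary forms of $i$. This is possible because $2\binom j2+3\le9j$. The number of symbols still missing is $60j-9j^2+3\binom j2+4\binom j3$, and there are $39j+3(5-j)$ available forms that may be chosen freely. For $j=1,\dots,5$ these two counts are
\[
51,\ 87,\ 112,\ 130,\ 145\qquad\text{and}\qquad 51,\ 87,\ 123,\ 159,\ 195.
\]
The free forms can therefore supply all the missing symbols.
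\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For equal clusters, at most one separate node, $\beta_S=\beta_C$ and $\beta_I\ge\alpha$, the capacity of linear helper-independent exact repair is $k\alpha-\Delta_q(\alpha,\beta_C)$. The layout of the nodes enters only through the number $q$ of whole groups that fit into $k$ nodes, and explicit codes attain the whole tradeoff.

Several cases remain open. When $\beta_I<\alpha$, the upper bounds still hold but the construction does not apply. When \eqref{eq:cong} fails and $d>k$, we do not know whether messages that depend on the helper set can help between the corners. We also do not settle nonlinear codes for $d>k$ and $q\ge3$. Finally, Theorem~\ref{thm:five} shows that several separate nodes can produce a different tradeoff. That tradeoff is unknown, as is the least number of separate nodes for which it appears.

\end{document}
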